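# A short proof of a rate-distance trade-off for stabilizer codes with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum code whose connectivity graph is easy to cut cannot have both high rate and high distance. Baspin, Guruswami, Krishna & Li proved that an $[[n,k,d]]$ stabilizer code with $k\ge1$ and separation profile $O(r^c)$, where $c\in(0,1]$, obeys $kd^{(1-c^2)/c}=O(n)$. Their proof builds a large correctable set from two recursive decompositions and an imported theorem on graph divisions. We prove the same bound by starting from a *largest* correctable set. A short exchange argument and a single induction then suffice. The proof is self-contained, assumes no bound on the degree, and gives explicit constants. It also yields their distance bound $d=O(n^c)$ for the same codes.

## 1 Introduction

An $[[n,k,d]]$ stabilizer code stores $k\ge 1$ logical qubits in $n$ physical qubits and survives the erasure of any $d-1$ of them. It is specified by a list of commuting Pauli generators. Its *connectivity graph* $G=(V,E)$ has the qubits as vertices, and joins two qubits when some generator acts on both.

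The shape of $G$ limits the parameters of the code. For generators that are local on a $D$-dimensional lattice, Bravyi & Terhal [5] obtained $d=O(n^{1-1/D})$, and Bravyi, Poulin & Terhal [4] (BPT) obtained $kd^{2/(D-1)}=O(n)$. Baspin & Krishna [3] replaced the lattice by a condition on the *separation profile* $s_G(r)$, the number of vertices needed to cut any subgraph on at most $r$ vertices into two balanced parts. They proved $kd^{2(1-c)}=O(n)$ when $s_G(r)=O(r^c)$. Baspin, Guruswami, Krishna & Li [2] then proved the following two results, the first of which is their main theorem.

**Theorem 1.1** (Informal; [2]). *If an $[[n,k,d]]$ stabilizer code with $k\ge1$ has a connectivity graph with $s_G(r)=O(r^c)$, where $c\in(0,1]$, then*
$$kd^{\frac{1-c^2}{c}}=O(n).$$

**Theorem 1.2** (Informal; [2]). *Under the same assumptions, $d=O(n^c)$.*

The proof of Theorem 1.1 in [2] has three main ingredients.

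1. A recursion shows that sufficiently small regions with small boundary are correctable [2, Lemma 3.5].
2. A division theorem, quoted from [8], cuts $G$ into regions while controlling both the size and the boundary of every one of them [2, Lemmas 2.10 and 3.6].
3. A second recursion breaks up the vertices left between the regions [2, Lemma 3.3].

We give a proof with one induction and no division theorem. Let $X$ be the complement of a largest correctable set. The main observation, Lemma 3.4, is that every region $W$, with outer boundary $\partial W$, satisfies
$$|X\cap W|\le d/2\quad\Longrightarrow\quad |X\cap W|\le|\partial W|. \tag{1}$$
This takes a few lines and uses no separators. It puts no restriction on the size or the boundary of $W$, so we never have to control these region by region.

The rest is counting. Roughly speaking, we cut $G$ into $m\approx|X|/d$ regions that each meet $X$ in at most $d/2$ vertices. Their total boundary is $O(m(n/m)^c)$, so (1) gives $|X|=O(n^c(|X|/d)^{1-c})$, which we solve for $|X|$. Lemma 3.2 makes this count precise. A second use of the same lemma, inside $X$, finishes the proof.

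**Related work:** The facts about correctable sets in Section 2 come from [4, 5]. We include their short proofs. The plan of finding one correctable set in $G$ and another in what remains is that of [2, 3]. Summing separator sizes over scales goes back to Lipton & Tarjan [9], and tracking boundaries through such a recursion to Frederickson [7]. Exchange arguments have been combined with separators in the analysis of local search [6, 12], and (1) resembles the well-linkedness conditions used in the study of treewidth [13]. Our contribution is to establish (1) for an extremal correctable set and to derive the trade-off from it.

Among later papers, Baspin [1] proves bounds in terms of graph expansion, without recovering Theorem 1.1. Lu, Fu & Liu [11] and Lu & Ding [10] reach the BPT exponent under stronger assumptions on the balls of $G$. The latter paper also certifies correctable regions through vertex orderings [10, Lemmas 3.2 and 3.3], which gives an alternative to the first ingredient above. We know of no earlier proof of Theorem 1.1 in full generality other than that of [2].

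## 2 Background and notation

### 2.1 Stabilizer codes

Ignoring phases, we identify Pauli operators on the qubits $V=[n]$ with vectors in $(\mathbb F_2^2)^V$. Two operators commute exactly when their vectors are orthogonal under the standard symplectic form. The generators span a subspace $\mathcal S\subseteq\mathcal S^\perp$ with $\dim(\mathcal S^\perp/\mathcal S)=2k$. The distance $d$ is the least size of the support of a vector in $\mathcal S^\perp\setminus\mathcal S$.

For $U\subseteq V$, let $\mathcal P_U$ be the space of vectors supported in $U$, so that $\mathcal P_U^\perp=\mathcal P_{V\setminus U}$. We write $x|_U$ for the vector that equals $x$ on $U$ and vanishes elsewhere.

Fix the generators, and hence the connectivity graph $G$. The *boundary* $\partial W$ of $W\subseteq V$ consists of the vertices outside $W$ with a neighbor in $W$. For $W\subseteq U$ we put $\partial_UW=U\cap\partial W$. Two sets are *decoupled* if they are disjoint and no edge joins them.

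### 2.2 Correctable sets

A set $U$ is *correctable* if $\mathcal S^\perp\cap\mathcal P_U\subseteq\mathcal S$. Taking orthogonal complements gives the equivalent condition $\mathcal S^\perp\subseteq\mathcal S+\mathcal P_{V\setminus U}$. This is the Cleaning Lemma [5]: $U$ is correctable if and only if every vector of $\mathcal S^\perp$ can be made to vanish on $U$ by adding a vector of $\mathcal S$.

**Lemma 2.1** ([4, 5]).

1. *Subsets of correctable sets are correctable, and so are sets of fewer than $d$ qubits.*
2. ***Union:*** *If $U$ and $U'$ are correctable and decoupled, then $U\cup U'$ is correctable.*
3. ***Expansion:*** *If $U$ and $T$ are correctable and $\partial U\subseteq T$, then $U\cup T$ is correctable.*
4. ***Dimension:*** *If $V=A\sqcup B\sqcup C$ with $A$ and $B$ correctable, then $k\le|C|$.*

*Proof.* Part 1 is immediate from the definitions.

Suppose $x\in\mathcal S^\perp$ is supported in the union of two decoupled sets $U,U'$. No generator meets both sets, so $x|_U$ and $x|_{U'}$ lie in $\mathcal S^\perp$. If both sets are correctable, both restrictions lie in $\mathcal S$. This proves part 2.

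For part 3, take $x\in\mathcal S^\perp$ and clean it so that it vanishes on $T$. The sets $U$ and $V\setminus(U\cup T)$ are decoupled, so $x|_U$ lies in $\mathcal S^\perp$, and hence in $\mathcal S$. Subtracting it makes $x$ vanish on $U\cup T$.

For part 4, represent a basis of $\mathcal S^\perp/\mathcal S$ by $2k$ vectors that vanish on $A$. No nontrivial combination of them is supported in $B$. Their restrictions to $C$ are therefore independent, and $2k\le2|C|$. ∎

### 2.3 Separators

A *separator* of a graph with vertex set $N$ is a set $Z$ for which there is a partition
$$N=N_0\sqcup Z\sqcup N_1,\qquad |N_0|,|N_1|\le\tfrac23|N|,$$
with no edge between $N_0$ and $N_1$. The *separation profile* $s_G(r)$ is the least $s$ such that every subgraph of $G$ on at most $r$ vertices has a separator of size at most $s$.

## 3 Proofs

For $c=1$ the two theorems follow from $k\le n$ and $d\le n$. In this section we therefore fix $\beta\ge1$ and $c\in(0,1)$, assume that $s_G(r)\le\beta r^c$ for all $r$, and set
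$$t=\frac d2,\qquad K=\frac{84\beta}{c(1-c)}.$$

### 3.1 Warmup

We first prove two lemmas that already give the bound of Baspin & Krishna. The main theorem will use them unchanged.

A *core* of $U\subseteq V$ is a set $Y\subseteq U$ of minimum size such that $U\setminus Y$ is correctable. Every set has a core, since the empty set is correctable.

**Lemma 3.1** (Exchange). *If $Y$ is a core of $U$ and $W\subseteq U$ is correctable, then $|Y\cap W|\le|\partial_UW|$.*

*Proof.* Let $Y'=(Y\setminus W)\cup\partial_UW$. Then $U\setminus Y'$ is the union of $W$ and $U\setminus(Y\cup W\cup\partial W)$. These two sets are correctable and decoupled, so $U\setminus Y'$ is correctable. Hence $|Y|\le|Y'|\le|Y|-|Y\cap W|+|\partial_UW|$. ∎

The next lemma concerns only the graph, and it is the one place where separators are used.

**Lemma 3.2** (Counting). *Let $X,Y\subseteq U\subseteq V$. Suppose that $|Y\cap W|\le|\partial_UW|$ for every $W\subseteq U$ with $|X\cap W|\le t$. Then*
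$$|Y|\le K\,|U|^c\,(|X|/t)^{1-c}.$$

*Proof.* For $W\subseteq U$ and $r>0$, define
$$e(W)=|Y\cap W|-3|\partial_UW|,\qquad f_W(r)=\min\Big\{\frac{|W|}{r},\ \frac{|X\cap W|}{t}\Big\}.$$
For intuition, $f_W(r)$ bounds the number of disjoint regions of size $r$ in $W$ that are too heavy in $X$ for the hypothesis to apply. Cutting one such region costs $O(r^c)$. We prove by induction on $|W|$ that
$$e(W)\le84\beta\int_0^{|W|}f_W(r)\,r^{c-1}\,\mathrm dr. \tag{2}$$

This is clear if $e(W)\le0$, which includes the case $W=\emptyset$. So suppose $e(W)>0$. Then $|\partial_UW|<|W|/3$, and the hypothesis forces $|X\cap W|>t$.

The set $W\cup\partial_UW$ has at most $\frac43|W|$ vertices. Partition it as $N_0\sqcup Z\sqcup N_1$ using a smallest separator of the subgraph it induces, and put $W_i=W\cap N_i$. Then
$$|W_i|\le\tfrac89|W|,\qquad |Z|\le\tfrac43\beta|W|^c .$$
A vertex of $\partial_UW_i$ lies in $W\cup\partial_UW$ but not in $N_{1-i}$, so it lies in $Z$ or in $N_i\cap\partial_UW$. Thus $|\partial_UW_0|+|\partial_UW_1|\le|\partial_UW|+2|Z|$. Since $W\subseteq W_0\cup W_1\cup Z$, it follows that
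$$e(W)\le e(W_0)+e(W_1)+7|Z|.$$

As $W_0$ and $W_1$ are disjoint subsets of $W$, we have $f_{W_0}+f_{W_1}\le f_W$. By induction,
$$e(W_0)+e(W_1)\le84\beta\int_0^{\frac89|W|}f_W(r)\,r^{c-1}\,\mathrm dr .$$
For $r\le|W|$ we have $f_W(r)\ge1$ and $r^{c-1}\ge|W|^{c-1}$, so
$$7|Z|\le\frac{84\beta}{9}|W|^c\le84\beta\int_{\frac89|W|}^{|W|}f_W(r)\,r^{c-1}\,\mathrm dr .$$
Adding the last two displays proves (2).

Now take $W=U$, for which $e(U)=|Y|$, and let $m=|X|/t$. If $m=0$, then (2) gives $|Y|=0$. Otherwise it gives
$$|Y|\le84\beta\left(\int_0^{|U|/m}m\,r^{c-1}\,\mathrm dr+\int_{|U|/m}^\infty|U|\,r^{c-2}\,\mathrm dr\right)=K\,|U|^c\,m^{1-c}.\qquad∎$$

**Corollary 3.3.** *Every core $Y$ of a set $U$ satisfies $|Y|\le K|U|/t^{1-c}$.*

*Proof.* Sets of size at most $t$ are correctable. By Lemma 3.1, the hypothesis of Lemma 3.2 therefore holds with $X=U$. ∎

Let $X$ be a core of $V$, and let $C$ be a core of $X$. Both $V\setminus X$ and $X\setminus C$ are correctable, so the Dimension property and Corollary 3.3 give
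$$k\le|C|\le\frac{K|X|}{t^{1-c}}. \tag{3}$$
Bounding $|X|$ by Corollary 3.3 as well recovers the trade-off $kd^{2(1-c)}=O(n)$ of [3].

### 3.2 Proof of Theorems 1.1 and 1.2

**Theorem** (Theorems 1.1 and 1.2, formal). *Let $\beta\ge1$, $c\in(0,1)$ and $K=84\beta/(c(1-c))$. Suppose that an $[[n,k,d]]$ stabilizer code with $k\ge1$ has a connectivity graph $G$ with $s_G(r)\le\beta r^c$ for all $r$. Then*
$$k\,(d/2)^{\frac{1-c^2}{c}}\le K^{1+1/c}\,n\qquad\text{and}\qquad d\le2Kn^c .$$

The warmup used the exchange inequality for regions with $|W|\le t$. For a core $X$ of the whole vertex set, the weaker condition $|X\cap W|\le t$ is enough, because the rest of $W$ is already known to be correctable.

**Lemma 3.4.** *Let $X$ be a core of $V$. Every $W\subseteq V$ with $|X\cap W|\le t$ satisfies $|X\cap W|\le|\partial W|$.*

*Proof.* Suppose that $|\partial W|<|X\cap W|\le t$. Then $T=(X\cap W)\cup\partial W$ has fewer than $2t=d$ vertices, so it is correctable. The set $W\setminus X$ is correctable as a subset of $V\setminus X$, and its boundary lies in $T$. By the Expansion property, $(W\setminus X)\cup T$ is correctable, and hence so is its subset $W$. Lemma 3.1 now gives $|X\cap W|\le|\partial W|$, a contradiction. ∎

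*Proof of the theorem.* Let $X$ be a core of $V$. It is nonempty by (3). By Lemma 3.4, we may apply Lemma 3.2 with $U=V$ and $Y=X$. This gives $|X|\le Kn^c(|X|/t)^{1-c}$, that is,
$$|X|^c\,t^{1-c}\le Kn^c. \tag{4}$$
Solving (4) for $|X|$ and substituting in (3), we obtain
$$k\le\frac{K}{t^{1-c}}\cdot\frac{K^{1/c}\,n}{t^{(1-c)/c}}=\frac{K^{1+1/c}\,n}{t^{(1-c^2)/c}},$$
which is the first bound.

Since $\partial V=\emptyset$ and $X\ne\emptyset$, Lemma 3.4 with $W=V$ forces $|X|>t$. Then (4) gives $t\le Kn^c$, which is the second bound. ∎

## 4 Conclusions

Both bounds of [2] follow from one counting lemma applied to extremal correctable sets. In this proof, the whole improvement over [3] comes from Lemma 3.4.

Our upper bounds on $|X|$ and $|C|$ use only parts 1–3 of Lemma 2.1. These are the closure rules that define $d$-correctable sets of a graph in [2]. The partition $(V\setminus X)\sqcup(X\setminus C)\sqcup C$ therefore also proves the graph-theoretic form of the main theorem [2, Lemma 3.4].

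We do not improve the exponent, and we do not settle the conjecture of [2] that it can be replaced by $2(1-c)/c$. To reach that value, our argument would need an analogue of Lemma 3.4 for a core of $X$, with boundaries measured inside $X$. The proof does not supply one, because the Expansion property requires the boundary in all of $G$. This is the same obstacle as in [2, Remark 3.7].
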